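\documentclass[reqno,12pt,a4paper]{article}
\usepackage[height=23.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T^d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\sfd}{\mathsf d}
\newcommand{\sfC}{\mathsf C}
\newcommand{\sfD}{\mathsf D}
\newcommand{\bD}{\overline{\mathsf D}}
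\newcommand{\HK}{\mathsf{HK}}
\newcommand{\rmD}{\mathrm D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ri}{ri}
\newcommand{\PART}[1]{\section*{\Large #1}\addcontentsline{toc}{part}{#1}}

\title{Reaction-diffusion systems as metric gradient flows:\\
a sharp obstruction and the flow\\ of the dissipation distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which mass-action reaction-diffusion systems with detailed balance are gradient flows of the relative entropy in a metric space. For a system of order $p$ on the $d$-dimensional torus, a weakly lower semicontinuous distance with this property exists if and only if $p<1+2/d$. In particular, when $d\ge2$ a single bimolecular reaction rules out every such distance.

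We then study the dissipation distance of Liero, Mielke and Savar\'e, from which the Hellinger-Kantorovich distance originated. For every network with a conserved mass we identify the gradient flow that it generates, and we prove that De Giorgi's scheme converges to this flow along subsequences.

If all reactions are of first order, the flow is the reaction-diffusion system, whatever the diffusion coefficients. Otherwise it is a quasilinear system that does not depend on the rates of the nonlinear reactions and in general differs from the fast-reaction limit.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

This paper has two goals. In Part I we decide which reaction-diffusion systems of mass-action type are gradient flows of the relative entropy with respect to \emph{some} weakly lower semicontinuous distance. In Part II we compute the gradient flow of the particular distance suggested by their formal gradient structure.

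Both questions come from the work of Liero, Mielke and Savar\'e on the Hellinger-Kantorovich distance $\HK$. They explain in \cite[Appendix A]{LMS18} that $\HK$ arose as the scalar case of a distance between vectors of densities, and they single out the gradient-flow description of reaction-diffusion systems as their central question. The companion paper \cite{LMS16} asks whether the metric theory of \cite{AGS} extends to these systems.

\paragraph{From the gradient structure to the dissipation distance.}
Consider $I$ species with concentrations $u=(u_1,\dots,u_I)$ on the torus $\T$ and diffusion coefficients $\delta_i>0$. They undergo finitely many reversible reactions $\alpha^r\rightleftharpoons\beta^r$, where $\alpha^r\ne\beta^r\in\mathbb N_0^I$. Under mass-action kinetics and detailed balance the system reads
\begin{equation}\label{eq:RD}
\partial_tu_i=\delta_i\Delta u_i+f_i(u),\qquad
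f(u)=\sum_rk_r\big((u/w)^{\alpha^r}-(u/w)^{\beta^r}\big)\gamma^r,
\end{equation}
with $\gamma^r=\beta^r-\alpha^r$, rates $k_r>0$ and an equilibrium $w\in(0,\infty)^I$. Its \emph{order} $p$ is the largest of the numbers $\sum_i\alpha_i^r$ and $\sum_i\beta_i^r$.

Mielke \cite{Mie11} observed that \eqref{eq:RD} is formally a gradient flow of the relative entropy
\begin{equation}\label{eq:F}
\cF(u)=\int_{\T}H(u)\dd x,\qquad H(u)=\sum_i\big(u_i\log(u_i/w_i)-u_i+w_i\big).
\end{equation}
The mobility of the reaction $r$ is
\[
\kappa_r(u)=k_r\Lambda\big((u/w)^{\alpha^r},(u/w)^{\beta^r}\big),\qquad
\Lambda(a,b)=\int_0^1a^sb^{1-s}\dd s,
\]
and the corresponding \textbf{\emph{dissipation distance}} \cite{LiM,LMS16,LMS18} is
\begin{equation}\label{eq:D}
\sfD^2(u^0,u^1)=\inf\Big\{\int_0^1\!\!\int_{\T}\Big(\sum_i\frac{|J_i|^2}{\delta_iu_i}+\sum_r\frac{R_r^2}{\kappa_r(u)}\Big)\dd x\dd t\ :\ \partial_tu+\dv J=\sum_rR_r\gamma^r\Big\}.
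\end{equation}
The infimum is taken over smooth $(u,J,R)$ such that $u$ is positive and joins $u^0$ to $u^1$.

\paragraph{From linear to nonlinear mobilities.}
For one species and a linear reaction mobility, \eqref{eq:D} is the dynamic formulation of $\HK$. In that case there is now a developed theory of geodesic convexity, minimizing movements and evolution variational inequalities \cite{LMS23,Fle,LaM,Las}. For concave mobilities the action is still convex, and one obtains geodesic distances by the direct method \cite{DNS,ZM}. Distances of this kind that combine transport with jumps on a graph are studied in \cite{CGT,CGN}, and formal convexity computations for systems are given in \cite{LiM}.

The mobility of a nonlinear mass-action reaction is not concave. For such reactions the rigorous results known to us avoid distances and work with renormalized solutions \cite{Fis} or with the energy-dissipation principle \cite{HMS}; see \cite{Ste} for a linear system. Formula \eqref{eq:D} has also been used in nonequilibrium thermodynamics \cite{NYKI}.

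Our results are the following.
\begin{enumerate}[(i)]
\item A weakly lower semicontinuous distance for which the solutions of \eqref{eq:RD} are curves of maximal slope of $\cF$ \textbf{\emph{exists if and only if}}
\begin{equation}\label{eq:sub}
p<1+2/d,
\end{equation}
that is, if $p=1$, or if $p=2$ and $d=1$ (Theorem \ref{thm:threshold}). The obstruction does not assume that the distance is local, Riemannian, geodesic or convex.
\end{enumerate}
In the remaining statements the network is assumed to conserve a positive mass. Let $\cL$ be the set of first-order reactions, let $N=\operatorname{span}\{\gamma^r:r\notin\cL\}$, and let $\pi$ be the orthogonal projection of $\R^I$ onto $N^\perp$.
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item The distance $\sfD$ depends only on $q=\pi u$. On each stoichiometric class its completion is a compact geodesic space of measures (Theorem \ref{thm:relax}).
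\item The \textbf{\emph{gradient flow of the entropy in this space}} is
\begin{equation}\label{eq:flow}
\partial_tq=\pi\Big[\big(\dv(\delta_iu_i\nabla\varphi_i)\big)_i-\sum_{r\in\cL}\kappa_r(u)(\gamma^r\!\cdot\varphi)\gamma^r\Big].
\end{equation}
Here $\varphi=\log(c/w)$, and $c$ \emph{minimizes the entropy} $H$ on the polytope $\{u\ge0:\pi u=q\}$. The vector $u$ in \eqref{eq:flow} instead \emph{maximizes the dissipation}
\[
\sum_i\delta_iu_i|\nabla\varphi_i|^2+\sum_{r\in\cL}\kappa_r(u)(\gamma^r\!\cdot\varphi)^2
\]
on the same polytope. For every initial datum of finite entropy, De Giorgi's scheme converges along subsequences to weak solutions of \eqref{eq:flow} (Theorem \ref{thm:flow}).
\item If $p=1$, then \eqref{eq:flow} is \eqref{eq:RD} and the whole scheme converges. The flow is $\lambda$-contractive for some $\lambda\in\R$ exactly when any two species linked by a reaction have the same diffusion coefficient (Theorem \ref{thm:contraction}).
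\end{enumerate}

The exponent in \eqref{eq:sub} is Fujita's \cite{Fuj}, and the mechanism behind (i) goes back to Brezis and Friedman \cite{BF}: from this exponent on, an absorption term acts instantly on a Dirac mass. We use a fine lattice of such initial layers to join two different constant states by solutions of vanishing length. Vanishing distances for weak Riemannian metrics are known in other settings \cite{MM}. The converse in (i) is in the spirit of \cite{BCF}, where an ordinary differential equation with a strict Lyapunov function is turned into a gradient system. The reduced entropy in (iii) is familiar from fast-reaction limits \cite{MPS}.

The main difficulty in (iii) is that the maximal dissipation is not given by a convex integrand of $(q,\nabla q)$, and that $u_i$ can be much larger than $c_i$. We therefore cannot prove the chain rule by the usual combination of convolution and Jensen's inequality. We prove it by renormalization and an induction over the faces of the cone of admissible values of $q$.

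We treat only the torus and constant diffusion coefficients, and we do not address uniqueness for \eqref{eq:flow} when $N\ne\{0\}$.

\paragraph{Part I} fixes the setting in Section \ref{sec:prel} and proves (i) in Section \ref{sec:threshold}.

\paragraph{Part II} is independent of Section \ref{sec:threshold}. Section \ref{sec:space} identifies the metric space, and Section \ref{sec:slope} studies the relaxed entropy and its slope. Section \ref{sec:flow} contains the chain rule, the description of the flow, examples and the contraction property.

\bigskip
\centerline{\large\bfseries Main notation}
\smallskip
\noindent\begin{tabular}{ll}
$\cM$, $\cS$ & vectors of nonnegative measures, and of smooth positive densities\\
$\cF$, $\cP$, $\cV$ & entropy, entropy production, right-hand side of \eqref{eq:RD}\\
$\sfD$, $\bD$ & dissipation distance \eqref{eq:D} and its relaxation on $\cQ$\\
$\sfC$, $\Sigma(q)$ & the cone $\pi(\R_+^I)$ and the polytope $\{u\in\R_+^I:\pi u=q\}$\\
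$c(q)$, $e(q)$ & minimizer and minimum of $H$ on $\Sigma(q)$\\
$\cE$, $\cG$ & relaxed entropy and maximal dissipation, Section \ref{subsec:EG}
\end{tabular}

\PART{Part I. Reaction-diffusion systems and general distances}

\section{Preliminaries}\label{sec:prel}

\subsection{Measures and reaction networks}

Let $\T=\R^d/\mathbb Z^d$, and let $\cM$ be the set of $I$-tuples of finite nonnegative measures on $\T$. Its weak topology, in duality with continuous functions, is induced by the norm
\[
\|\mu\|_*=\sup\big\{\la\xi,\mu\ra:\ \xi\in C^1(\T;\R^I),\ |\xi|+|\nabla\xi|\le1\big\}.
\]
We regard $\cS=C^\infty(\T;(0,\infty)^I)$ as a subset of $\cM$. Extended by $+\infty$ to measures that are not absolutely continuous, $\cF$ is convex and weakly lower semicontinuous on $\cM$.

A \emph{classical solution} is a smooth positive solution of \eqref{eq:RD}. Every $u\in\cS$ generates a unique local classical solution, which continues as long as it is bounded. It stays positive because $f_i(u)\ge-Cu_i$ on bounded subsets of $\R_+^I$.

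For $u\in\cS$ let $\cV(u)$ be the right-hand side of \eqref{eq:RD}, and put $\xi_u=\log(u/w)$. Since $\Lambda(a,b)(\log a-\log b)=a-b$, we have $f(u)=-\sum_r\kappa_r(u)(\gamma^r\cdot\xi_u)\gamma^r$. Hence
\begin{equation}\label{eq:P}
\cP(u):=-\la\xi_u,\cV(u)\ra=\int_{\T}\Big(\sum_i\delta_i\frac{|\nabla u_i|^2}{u_i}+\sum_r\kappa_r(u)(\gamma^r\!\cdot\xi_u)^2\Big)\dd x,
\end{equation}
and $\frac{\mathrm d}{\mathrm dt}\cF=-\cP$ along classical solutions.

\begin{lemma}\label{le:degree}
The polynomial $f$ has degree exactly $p$.
\end{lemma}
\begin{proof}
The convex hull of all the $\alpha^r,\beta^r$ has a vertex $y$ with $\sum_iy_i=p$. The coefficient of $(u/w)^y$ in $f$ is a nonempty sum of terms $k_r(y'-y)$, with $y'\ne y$ in that hull. It is nonzero because $y$ is a vertex.
\end{proof}

\subsection{Gradient flows in metric spaces}

We follow \cite{AGS}. Let $(Z,\sfd)$ be a metric space and $E:Z\to[0,\infty]$. We write $|z'|$ for the metric speed of a curve. The \emph{slope} at a point of finite energy is
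\[
|\partial E|(z)=\limsup_{y\to z}\frac{(E(z)-E(y))_+}{\sfd(z,y)}.
\]
The \emph{relaxed slope} $|\partial^-E|(z)$ is the infimum of $\liminf|\partial E|(z_n)$ over sequences $z_n\to z$ of bounded energy. A Borel function $g\ge0$ is a \emph{strong upper gradient} if $|E(z_t)-E(z_s)|\le\int_s^tg(z)|z'|$ along all absolutely continuous curves.

An absolutely continuous curve of finite energy on a compact interval is a \emph{curve of maximal slope} with respect to $g$ if
\begin{equation}\label{eq:EDI}
E(z_t)+\frac12\int_s^t\big(|z'|^2+g^2(z)\big)\dd\tau\le E(z_s)\qquad\text{for all }s\le t.
\end{equation}
For any choice of $g$, this implies
\begin{equation}\label{eq:holder}
\sfd^2(z_s,z_t)\le2(t-s)\big(E(z_s)-E(z_t)\big).
\end{equation}

De Giorgi's scheme with step $\tau$ chooses $z^{n+1}$ as a minimizer of $E+\sfd^2(z^n,\cdot)/2\tau$. We use the following case of \cite[Prop.~2.2.3, Thm.~2.3.3]{AGS}.

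\begin{theorem}\label{thm:AGS}
Let $Z$ be compact, $E$ lower semicontinuous and $E(z^0)<\infty$. Every sequence $\tau\downarrow0$ has a subsequence along which the piecewise constant interpolants of the scheme converge pointwise to a curve starting at $z^0$. If $|\partial^-E|$ is a strong upper gradient, every such limit is a curve of maximal slope with respect to $|\partial^-E|$ on each interval $[0,T]$.
\end{theorem}

\section{The threshold for the existence of a distance}\label{sec:threshold}

\begin{theorem}\label{thm:threshold}
For every system \eqref{eq:RD} the following are equivalent.
\begin{enumerate}[(a)]
\item $p<1+2/d$.
\item There is a distance on $\cM$, inducing the weak topology, such that a smooth curve in $\cS$ is a curve of maximal slope of $\cF$ with respect to $|\partial\cF|$ if and only if it solves \eqref{eq:RD}.
\item There is a distance on $\cS$, possibly taking the value $+\infty$, that is jointly weakly lower semicontinuous and for which all classical solutions satisfy \eqref{eq:holder} with $E=\cF$.
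\end{enumerate}
\end{theorem}

Clearly (b) implies (c). The other two implications are proved in the next two subsections.

\subsection{Initial layers in the critical and supercritical case}

\begin{proposition}\label{prop:layer}
Let $d(p-1)\ge2$. There are vectors $a\ne b$ in $(0,\infty)^I$, times $0<s_n<t_n\to0$ and classical solutions $u^n$ on $[s_n,t_n]$ such that $u^n(s_n)\to a$ and $u^n(t_n)\to b$ weakly, and
\begin{equation}\label{eq:layerbound}
\|u^n(t)\|_1+t^{d/2}\|u^n(t)\|_\infty\le C\qquad\text{for all $n$ and }t\in[s_n,t_n].
\end{equation}
\end{proposition}

\begin{proof}
Let $h_t$ be the heat kernel of $\R^d$ and let $f^{(p)}$ be the part of $f$ of degree $p$. The polynomial
\[
\hat f(a)=\int_{\R^d}f^{(p)}\big(a_1h_{\delta_1}(y),\dots,a_Ih_{\delta_I}(y)\big)\dd y
\]
is obtained from $f^{(p)}$ by multiplying each monomial by a positive constant. By Lemma \ref{le:degree} we can fix $a\in(0,\infty)^I$ with $\hat f(a)\ne0$. Below, $\eta>0$ is small, and the constants depend neither on $n$ nor on $\eta$.

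\textbf{Step 1:} \emph{Choice of the data.} Put
\[
h_t^n(x)=n^{-d}\sum_{z\in\mathbb Z^d}h_t(x-z/n),\qquad\rho(t)=(n^2t)^{-d/2},\qquad t_n=n^{-3}.
\]
For $t\le t_n$ we have $\rho(t)\ge n^{d/2}$, $\|h_{\delta_it}^n\|_1=1$ and $\|h^n_{\delta_it}\|_\infty\le C\rho(t)$. On $1/n$-periodic functions the heat semigroup acts by convolution with $h_t^n$ on $\T$. For such functions, therefore,
\begin{equation}\label{eq:smoothing}
\|e^{t\delta_i\Delta}\psi\|_\infty\le C\rho(t)\|\psi\|_1\qquad(t\le t_n).
\end{equation}
Since $d(p-1)\ge2$, the function $\rho^{p-1}$ is not integrable at $0$. Thus there is $s_n\in(0,t_n)$ with
\begin{equation}\label{eq:eta}
\int_{s_n}^{t_n}\rho^{p-1}\dd t=\eta.
\end{equation}
Let $v_i(t)=a_ih_{\delta_it}^n$, and let $u=u^n$ be the classical solution with $u(s_n)=v(s_n)$. By uniqueness it is $1/n$-periodic.

\textbf{Step 2:} \emph{Existence up to $t_n$.} Set $[\psi]_t=\|\psi\|_1+\|\psi\|_\infty/\rho(t)$, and choose $K$ with $[v(t)]_t\le K$ for all $n$ and $t\le t_n$. As long as $[u(s)]_s\le2K$, we have
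\[
\|f(u(s))\|_1\le C\rho(s)^{p-1},\qquad\|f(u(s))\|_\infty\le C\rho(s)^p.
\]
Use \eqref{eq:smoothing} for $s\le t/2$ and the maximum principle for $t/2\le s\le t$. In both cases
\[
\|e^{(t-s)\delta_i\Delta}f_i(u(s))\|_\infty\le C\rho(t)\rho(s)^{p-1}.
\]
Duhamel's formula and \eqref{eq:eta} now give
\begin{equation}\label{eq:close}
[u(t)-v(t)]_t\le C_1\eta.
\end{equation}
If $C_1\eta<K$, a continuity argument shows that $u$ exists and satisfies \eqref{eq:close} on all of $[s_n,t_n]$. This also proves \eqref{eq:layerbound}.

\textbf{Step 3:} \emph{The change of the masses.} By \eqref{eq:close},
\[
\|f(u)-f^{(p)}(v)\|_1\le C\eta\rho^{p-1}+C\rho^{p-2}\le C(\eta+n^{-d/2})\rho^{p-1}.
\]
Substitute $x=\sqrt t\,y$ in one periodicity cell and put $L=1/(n\sqrt t)\ge\sqrt n$. Then
\[
\int_{\T}f^{(p)}(v)\dd x=\rho^{p-1}\int_{[-L/2,L/2]^d}f^{(p)}\Big(\Big(a_i\sum_zh_{\delta_i}(y-Lz)\Big)_i\Big)\dd y=\rho^{p-1}\big(\hat f(a)+o(1)\big)
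\]
as $n\to\infty$, uniformly in $t\le t_n$. Integrating \eqref{eq:RD} in space and time, we obtain
\[
b_n:=\int_{\T}u^n(t_n)\dd x=a+\eta\hat f(a)+O(\eta^2)+o(1).
\]
For small fixed $\eta$, a subsequence of $(b_n)$ converges to a positive vector $b\ne a$. The functions $u^n(s_n)$ and $u^n(t_n)$ are nonnegative and $1/n$-periodic, with means $a$ and $b_n$. Along this subsequence they converge weakly to $a$ and $b$.
\end{proof}

\begin{proof}[Proof of (c)$\,\Rightarrow\,$(a)]
Suppose that $d(p-1)\ge2$ and that $\sfd$ is as in (c). By \eqref{eq:layerbound} we have $0\le\cF(u^n(t))\le C|\log t|$. Divide $[s_n,t_n]$ at the points $2^{-k}t_n$ and apply \eqref{eq:holder} on each piece. This gives
\[
\sfd\big(u^n(s_n),u^n(t_n)\big)\le C\sum_{k\ge0}\Big(2^{-k}t_n\,\big|\log(2^{-k-1}t_n)\big|\Big)^{1/2}\longrightarrow0.
\]
Lower semicontinuity yields $\sfd(a,b)=0$, a contradiction.
\end{proof}

\begin{remark}[Variants of the obstruction]
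The last sum still tends to zero if $\cF$ is replaced by any energy that satisfies $0\le E(u)\le C(1+\|u\|_\infty)^\theta$ on sets of bounded mass, for some $\theta<2/d$.

Lower semicontinuity was used along sequences of unbounded entropy. One may assume instead that $\sfd$ is dominated by a multiple of the sum of the Wasserstein distances of the components. By periodicity, $\sfd(a,u^n(s_n))$ and $\sfd(u^n(t_n),b_n)$ are then $O(1/n)$. Hence $\sfd(a,b_n)\to0$, although the constant states $b_n$ converge to $b\ne a$.
\end{remark}

\subsection{A distance in the subcritical case}

Assume now that $p=1$, or that $p=2$ and $d=1$. For $u\in\cS$ and smooth $\xi$, let $|\xi|_u$ be the infimum of the constants $L>0$ such that
\begin{equation}\label{eq:L}
|\la\xi,\cV(v)\ra|\le L\sqrt{\cP(v)}\qquad\text{for all $v\in\cS$ in some weak neighborhood of }u.
\end{equation}

\begin{lemma}\label{le:sub}
For $v\in\cS$ with $\|v\|_1\le M$ we have
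\begin{equation}\label{eq:speed}
\|\cV(v)\|_*\le C_M\sqrt{\cP(v)}.
\end{equation}
If $\cP(u)>0$, then $|\xi|_u=|\la\xi,\cV(u)\ra|/\sqrt{\cP(u)}$. Moreover, $|\xi_u|_u=\sqrt{\cP(u)}$ for every $u\in\cS$.
\end{lemma}

\begin{proof}
By the Cauchy-Schwarz inequality, $\|\nabla v\|_1\le C\sqrt{M\cP(v)}$. Put $B=1+\int|v|^p$. Since $\sum_r\kappa_r(v)+|f(v)|\le C(1+|v|^p)$, we also have
\[
\|f(v)\|_1\le C\min\big\{\sqrt{B\,\cP(v)},\,B\big\}.
\]
If $p=1$, then $B\le C_M$. If $p=2$ and $d=1$, then $\|v\|_\infty\le M+\|\nabla v\|_1$ gives $B\le C_M(1+\sqrt{\cP(v)})$. In both cases \eqref{eq:speed} follows.

Let $\cP(u)>0$ and let $v_n\to u$ weakly in $\cS$. For the second claim it suffices to show that
\begin{equation}\label{eq:usc}
\limsup_n\frac{|\la\xi,\cV(v_n)\ra|}{\sqrt{\cP(v_n)}}\le\frac{|\la\xi,\cV(u)\ra|}{\sqrt{\cP(u)}}.
\end{equation}
Passing to a subsequence, we may assume that $\cP(v_n)$ is bounded or tends to infinity.

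In the first case $\sqrt{v_n}$ is bounded in $H^1$. So $v_n\to u$ in $L^1$, and uniformly if $d=1$. The numerator then converges, and $\liminf\cP(v_n)\ge\cP(u)$ by weak lower semicontinuity and Fatou's lemma.

In the second case we show that the quotient tends to zero. For $p=1$ the numerator is bounded. For $p=2$, $d=1$, it is at most $C(1+\|v_n\|_\infty)$. Cover the circle by finitely many intervals $X$ of length $h$. On each of them
\[
\sup_X|v_n|\le C/h+C\Big(\int_X|v_n|\dd x\Big)^{1/2}\sqrt{\cP(v_n)},\qquad\limsup_n\int_X|v_n|\dd x\le Ch.
\]
As $h$ is arbitrary, $\|v_n\|_\infty=o(\sqrt{\cP(v_n)})$. This proves \eqref{eq:usc}.

The last claim follows from \eqref{eq:P} if $\cP(u)>0$. If $\cP(u)=0$, then $\xi_u$ is constant and orthogonal to all $\gamma^r$, so $\la\xi_u,\cV(v)\ra=0$ for all $v$.
\end{proof}

\begin{proof}[Proof of (a)$\,\Rightarrow\,$(b)]
Call $\Phi:\cM\to\R$ \emph{admissible} if $|\Phi(\mu)-\Phi(\nu)|\le\|\mu-\nu\|_*^{1/2}$ for all $\mu,\nu$, and if
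\[
|\Phi(u_t)-\Phi(u_s)|\le\int_s^t\sqrt{\cP(u_\tau)}\dd\tau
\]
along every classical solution. Define $\sfd(\mu,\nu)=\sup|\Phi(\mu)-\Phi(\nu)|$, the supremum being over admissible $\Phi$. Classical solutions then have speed at most $\sqrt\cP$.

Fix $\mu\in\cM$. By \eqref{eq:speed}, the function $\eps\min\{1,\|\cdot-\mu\|_*\}$ is admissible for small $\eps>0$. Hence $\sfd$ is a distance and induces the weak topology.

Next fix $u\in\cS$, a smooth $\xi$ and numbers $L>L'>|\xi|_u$. Consider
\[
\Phi(\nu)=\min\big\{\eta,\ L^{-1}|\la\xi,\nu-u\ra|+\eps\|\nu-u\|_*\big\}.
\]
Let $M$ bound the masses in the unit ball around $u$, and choose $\eps>0$ with $L'/L+\eps C_M\le1$. For small $\eta$, the set $\{\Phi<\eta\}$ lies in this ball and in a neighborhood where \eqref{eq:L} holds with $L'$. So $|\frac{\mathrm d}{\mathrm dt}\Phi|\le\sqrt\cP$ almost everywhere along classical solutions. Also $|\Phi(\mu)-\Phi(\nu)|\le\min\{\eta,C\|\mu-\nu\|_*\}$, which is at most $\|\mu-\nu\|_*^{1/2}$ for small $\eta$. Thus $\Phi$ is admissible, and we conclude that
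\begin{equation}\label{eq:dual}
\limsup_{\nu\to u}\frac{|\la\xi,\nu-u\ra|}{\sfd(u,\nu)}\le|\xi|_u.
\end{equation}

By convexity, $\cF(u)-\cF(\nu)\le\la\xi_u,u-\nu\ra$. Hence \eqref{eq:dual} and Lemma \ref{le:sub} give $|\partial\cF|(u)\le\sqrt{\cP(u)}$. Following the solution that starts at $u$ gives the opposite inequality. Therefore classical solutions satisfy \eqref{eq:EDI}.

Conversely, let a smooth curve in $\cS$ satisfy \eqref{eq:EDI}. At almost every time its speed is finite, and
\[
|\la\xi,\dot u\ra|\le|\xi|_u|u'|\quad\text{for all smooth }\xi,\qquad-\la\xi_u,\dot u\ra\ge\tfrac12|u'|^2+\tfrac12\cP(u).
\]
If $\cP(u)=0$, these inequalities give $|u'|=0$, and so $\dot u=0=\cV(u)$. If $\cP(u)>0$, the first one gives $\dot u=\lambda\cV(u)$ with $|u'|\ge|\lambda|\sqrt{\cP(u)}$. The second then reads $2\lambda\ge\lambda^2+1$, so $\lambda=1$.
\end{proof}

This distance is built from the solutions themselves, and its only purpose is to show that the threshold is sharp. For $p=1$ and conserved mass, Part II provides a geodesic distance that is defined independently of the flow.

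\PART{Part II. The gradient flow of the dissipation distance}

From now on the order $p$ is arbitrary, and we assume that a mass is conserved:
\begin{equation}\label{eq:mass}
\text{there is }m\in(0,\infty)^I\text{ with }m\cdot\gamma^r=0\text{ for every }r.
\end{equation}

\section{The metric space of the dissipation distance}\label{sec:space}

\subsection{The relaxed problem}

By \eqref{eq:mass}, every first-order reaction $r\in\cL$ links two species $i,j$, and $\kappa_r(u)=k_r\Lambda(u_i/w_i,u_j/w_j)$. This mobility is concave and positively $1$-homogeneous. All the mobilities are nondecreasing in each $u_i$. For $r\notin\cL$ and large $s$ we have $\kappa_r(s\one)\ge C^{-1}\Lambda(s,s^2)$, where $\one=(1,\dots,1)$. Hence
\begin{equation}\label{eq:superlinear}
\kappa_r(s\one)/s\to\infty\quad\text{as }s\to\infty\qquad(r\notin\cL).
\end{equation}

Recall that $\pi$ projects onto $N^\perp$, where $N=\operatorname{span}\{\gamma^r:r\notin\cL\}$. Let $\Gamma\supset N$ be the span of all the $\gamma^r$. Along curves in \eqref{eq:D} the mean of $u$ is constant modulo $\Gamma$. We therefore fix $\bar u\in(0,\infty)^I$ and work with
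\[
\cS_0=\Big\{u\in\cS:\int_{\T}u\dd x\in\bar u+\Gamma\Big\},\qquad
\cQ=\big\{\pi\mu:\ \mu\in\cM,\ \mu(\T)\in\bar u+\Gamma\big\}.
\]
Since $m\cdot\pi\mu=m\cdot\mu$, all the measures $\mu$ above have mass $m\cdot\bar u$. So $\cQ$ is convex and weakly compact.

For $u\in\R_+^I$, $J\in(\R^d)^I$ and $R\in\R^\cL$ put
\[
A(u,J,R)=\sum_i\frac{|J_i|^2}{\delta_iu_i}+\sum_{r\in\cL}\frac{R_r^2}{\kappa_r(u)},
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. This function is convex, lower semicontinuous and positively $1$-homogeneous. On measures $\nu=(u,J,R)$ it defines the action $\cA(\nu)=\int A(\mathrm d\nu/\mathrm d|\nu|)\dd|\nu|$. The action is convex and weakly lower semicontinuous, and it does not increase under convolution \cite[Sect.~2.6]{AFP}.

\begin{problem}[The relaxed dissipation distance]
Given $q_0,q_1\in\cQ$, minimize $\cA(\nu)$ over the finite measures $\nu=(u,J,R)$ on $[0,1]\times\T$ with $u\ge0$ and
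\begin{equation}\label{eq:CE}
\la\xi_1,q_1\ra-\la\xi_0,q_0\ra=\int\partial_t\xi\cdot\mathrm du+\sum_i\int\nabla\xi_i\cdot\mathrm dJ_i+\sum_{r\in\cL}\int\gamma^r\!\cdot\xi\dd R_r
\end{equation}
for all $\xi\in C^1([0,1]\times\T;N^\perp)$. We denote the infimum by $\bD^2(q_0,q_1)$.
\end{problem}

A \emph{path} is a solution of \eqref{eq:CE}, on any compact time interval, with finite action. Testing with $\zeta(t)m$ shows that the time marginal of $m\cdot u$ is $(m\cdot\bar u)\,\mathrm dt$. Finite action implies $J,R\ll m\cdot u$. Thus $\nu=\nu_t\,\mathrm dt$, and the total variations of $J_t$ and $R_t$ are at most $C\sqrt{\cA(\nu_t)}$. It follows that $q_t=\pi u_t$ has a continuous version in $\cQ$ with the prescribed end points, and that
\begin{equation}\label{eq:BL}
\|q_t-q_s\|_*\le C\int_s^t\sqrt{\cA(\nu_\tau)}\dd\tau.
\end{equation}

The next result is proved by the method of \cite{DNS}.

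\begin{proposition}\label{prop:space}
The function $\bD$ is a geodesic distance on $\cQ$ and induces the weak topology. Along every path, $|q'|^2(t)\le\cA(\nu_t)$ almost everywhere. Conversely, every absolutely continuous curve with $|q'|\in L^2$ comes from a path for which equality holds.
\end{proposition}

\begin{proof}
Paths of bounded action have bounded total variation, so the infimum is attained whenever it is finite. The function $\bD^2$ is symmetric and jointly convex. By \eqref{eq:BL}, $\|q_1-q_0\|_*\le C\bD(q_0,q_1)$.

Reparametrizing time with density proportional to $(\eps+\cA(\nu_t))^{1/2}$ and letting $\eps\downarrow0$ shows that $\bD$ is the infimum of the lengths $\int\sqrt{\cA(\nu_t)}\dd t$. This gives the triangle inequality and the bound on $|q'|$, and it shows that minimizers are geodesics.

Given a curve with $|q'|\in L^2$, replace it by geodesics on the intervals of a partition. The resulting paths have action at most $\int|q'|^2$. As the mesh tends to zero, a weak limit point is a path over the given curve with $\cA(\nu)\le\int|q'|^2$. This forces $\cA(\nu_t)=|q'|^2(t)$ almost everywhere.

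It remains to prove that $\bD$ is finite and weakly continuous. Transporting each species separately gives
\begin{equation}\label{eq:W}
\bD^2(\pi\mu,\pi\mu')\le\sum_i\delta_i^{-1}W_2^2(\mu_i,\mu_i').
\end{equation}
So every $q\in\cQ$ is within bounded distance of a constant $\pi a$, with $a\in(\bar u+\Gamma)\cap\R_+^I$. Write $\pi(\bar u-a)=\sum_{r\in\cL}R_r\pi\gamma^r$ with bounded coefficients. The path $((1-t^2)a+t^2\bar u,\,0,\,2tR)$ has bounded action, because its mobilities are at least $t^2\kappa_r(\bar u)$. Thus $\cQ$ has finite diameter.

For a standard mollifier $\varrho_\eps$ put
\begin{equation}\label{eq:moll}
q^\eps=(1-\eps)\,q*\varrho_\eps+\eps\pi\bar u.
\end{equation}
By \eqref{eq:W} and convexity, $\bD^2(q,q^\eps)\le C\eps$ uniformly in $q$. Moreover, $q^\eps=\pi u^\eps$ for some $u^\eps\in\cS_0$ with $u^\eps\ge\eps\bar u$.

Let $q_n\to q$ weakly. For fixed $\eps$, the difference $q_n^\eps-q^\eps$ tends to zero uniformly and has its mean in $\pi\Gamma$. It can be written as $-\dv J+\sum_{r\in\cL}R_r\pi\gamma^r$, with constants $R_r\to0$ and $J\to0$ in $L^2$. Linear interpolation between the lifts gives $\bD(q_n^\eps,q^\eps)\to0$. Hence $\bD(q_n,q)\to0$.
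\end{proof}

\subsection{Nonlinear reactions have no cost}

The idea is to concentrate a small part of every species in many tiny regions. Nonlinear reactions are cheap there by \eqref{eq:superlinear}, and supplying these regions is cheap because every point is close to one of them.

\begin{lemma}\label{le:reactor}
If $(u,J,R)$ is a smooth path on $[0,1]$ with $u>0$, then $\sfD^2(u(0),u(1))\le\cA(u,J,R)$.
\end{lemma}

\begin{proof}
By \eqref{eq:CE} there are smooth functions $S_r$ such that
\[
\partial_tu+\dv J=\sum_{r\in\cL}R_r\gamma^r+\sum_{r\notin\cL}S_r\gamma^r.
\]
Fix $0<\eta<\min_i\min u_i$, a smooth probability density $\rho$ on $\T$, and a smooth field $Y$ with $\dv Y=\rho-1$. Put $\rho_n(x)=\rho(nx)$ and $Y_n(x)=Y(nx)/n$. Define
\[
u^n=u+\eta(\rho_n-1)\one,\qquad J_i^n=J_i+\sum_{r\notin\cL}\gamma_i^rS_rY_n,
\]
together with $R_r^n=R_r$ for $r\in\cL$ and $R_r^n=S_r\rho_n+\nabla S_r\cdot Y_n$ for $r\notin\cL$. Since $\dv Y_n=\rho_n-1$, this triple satisfies the constraint in \eqref{eq:D}.

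For $t=0,1$, linear interpolation with the flux $-\eta Y_n$ for each species shows that $\sfD(u(t),u^n(t))\to0$. Next, $u^n\ge u-\eta\one$ and $u^n\ge\eta\rho_n\one$. By monotonicity,
\[
\kappa_r(u^n)\ge\max\{\kappa_0,\kappa_r(\eta\rho_n\one)\},
\]
where $\kappa_0>0$ does not depend on $n$ or $\rho$. Since $Y_n\to0$ uniformly, letting $n\to\infty$ gives
\[
\sfD^2(u(0),u(1))\le\cA(u-\eta\one,J,R)+\int_{\T}\rho\,\omega(\rho)\dd y,\qquad
\omega(s)=\sum_{r\notin\cL}\frac{\|S_r\|_\infty^2\,s}{\max\{\kappa_0,\kappa_r(\eta s\one)\}}.
\]
By \eqref{eq:superlinear}, $\omega$ is bounded and vanishes at infinity. So the last integral tends to zero with the measure of the support of $\rho$. Finally let $\eta\downarrow0$.
\end{proof}

\begin{theorem}[The completion]\label{thm:relax}
For all $u^0,u^1\in\cS_0$ we have $\sfD(u^0,u^1)=\bD(\pi u^0,\pi u^1)$. In particular, $\sfD(u^0,u^1)=0$ exactly when $u^0-u^1$ takes values in $N$, and $(\cQ,\bD)$ is the metric completion of $(\cS_0,\sfD)$.
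\end{theorem}

\begin{proof}
A competitor in \eqref{eq:D} becomes a path once the $R_r$ with $r\notin\cL$ are discarded. This gives $\sfD\ge\bD$.

For the converse, take an optimal path. Extend it by $(u^0,0,0)$ for $t<0$ and by $(u^1,0,0)$ for $t>1$. Mollify it in space and time at scale $\eps$, multiply by $1-\eps$ and add $\eps(\bar u,0,0)$. Rescaling $[-\eps,1+\eps]$ to $[0,1]$ yields a smooth positive path with action at most $(1+2\eps)\bD^2(\pi u^0,\pi u^1)$.

The end points of this path lie in $\cS_0$ and converge uniformly to $u^0$ and $u^1$. By linear interpolation, as in the proof of Proposition \ref{prop:space}, they also converge with respect to $\sfD$. Lemma \ref{le:reactor} now gives $\sfD\le\bD$. The set $\pi\cS_0$ is dense in $\cQ$ by \eqref{eq:moll}.
\end{proof}

\section{The relaxed entropy and its slope}\label{sec:slope}

\subsection{Local equilibria}

Let $(\mathbf e_i)$ be the standard basis of $\R^I$. The polyhedral cone $\sfC=\pi(\R_+^I)$ spans $N^\perp$, and it is pointed by \eqref{eq:mass}. For $q\in\sfC$ the polytope
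\[
\Sigma(q)=\{u\in\R_+^I:\pi u=q\}
\]
is compact. By Hoffman's bound \cite{Hof} it depends Lipschitz continuously on $q$ in the Hausdorff distance. Hence the minimum $e(q)$ of $H$ on $\Sigma(q)$ and its unique minimizer $c(q)$ are continuous. The function $e$ is convex.

Every $q\in\sfC$ lies in the relative interior $\ri F$ of exactly one face $F$. Put $S(q)=S_F=\{i:\pi\mathbf e_i\in F\}$. All elements of $\Sigma(q)$ are supported in $S_F$, and some element is positive on $S_F$. Since $H$ has infinite slope at $u_i=0$, we have $c_i(q)>0$ exactly for $i\in S_F$. For these $i$ set $\varphi_i(q)=\log(c_i(q)/w_i)$.

By the Lagrange rule and the implicit function theorem, $c$ and $e$ are smooth on $\ri F$, and
\begin{equation}\label{eq:De}
\rmD e(q)[\pi z]=\sum_{i\in S_F}\varphi_i(q)z_i\qquad\text{for $z\in\R^I$ supported in }S_F.
\end{equation}
Here and below, derivatives at $q$ are taken within $\ri F$.

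\begin{lemma}\label{le:geom}
\begin{enumerate}[(i)]
\item If $u\in\Sigma(q)$ and $u_i>0$, then
\begin{equation}\label{eq:Loj}
|\varphi_i(q)|\le C\big(\log(2+|q|)+\log_+(1/u_i)\big).
\end{equation}
\item Let $F\ne\sfC$ be a face and $\Pi$ the orthogonal projection onto its span. Let $\ell$ be a linear form that vanishes on $F$ and is positive on $\sfC\setminus F$. For $q\in\sfC\setminus F$ near a given point of $\ri F$,
\[
|e(q)-e(\Pi q)|\le C\ell(q)\big(1+|\log\ell(q)|\big),\qquad|\varphi_i(q)-\varphi_i(\Pi q)|\le C\ell(q)\quad(i\in S_F).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $c=c(q)$. The bound $\varphi_j\le C\log(2+|q|)$ holds for all $j\in S(q)$. The lower bound for $\varphi_i$ is clear if $c_i\ge u_i/2$.

Otherwise $z=u-c\in N$ satisfies $z_i\ge u_i/2$. For each choice of weak signs and zero entries, the vectors of $N$ with that pattern form a polyhedral cone. Fix finitely many generators for each of these finitely many cones. Then $z$ is a nonnegative combination of generators whose nonzero entries have the signs of the corresponding entries of $z$.

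One term $\lambda n$ of this combination has $\lambda n_i\ge u_i/C$. So $n_i>0$ and $\lambda\ge u_i/C$. Whenever $n_j<0$, we get
\[
c_j\ge-z_j\ge\lambda|n_j|\ge u_i/C.
\]
The vector $n\in N$ is supported in $S(q)$, so \eqref{eq:De} gives $-n_i\varphi_i=\sum_{j\ne i}n_j\varphi_j$. The terms with $n_j>0$ are at most $C\log(2+|q|)$. Those with $n_j<0$ are at most $C(1+\log_+(1/u_i))$.

(ii) For $u\in\R_+^I$, the number $\ell(\pi u)$ is comparable to $\sum_{i\notin S_F}u_i$. Let $c'$ be obtained from $c(q)$ by setting the entries outside $S_F$ to zero, and let $q'=\pi c'\in F$. Then $|q'-\Pi q|\le|q'-q|\le C\ell(q)$.

Since $H$ is a sum of functions of one variable, minimality gives $c(q')=c'$. Thus $\varphi_i(q)=\varphi_i(q')$ for $i\in S_F$, and
\[
e(q)-e(q')=\sum_{i\notin S_F}\big(c_i\log(c_i/w_i)-c_i\big).
\]
Both claims now follow from the smoothness of $e$ and $\varphi_i$ on $\ri F$.
\end{proof}

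\subsection{Entropy and maximal dissipation}\label{subsec:EG}

On $\cQ$ define
\[
\cE(q)=\min\{\cF(\mu):\mu\in\cM,\ \pi\mu=q\}.
\]
This equals $\int e(q)\dd x$ if $q$ is absolutely continuous, and $+\infty$ otherwise. It is lower semicontinuous by compactness. For $q^\eps$ as in \eqref{eq:moll} we have $c(q^\eps)\in\cS_0$, and Jensen's inequality gives $\limsup\cF(c(q^\eps))\le\cE(q)$. Hence $\cE$ is the lower semicontinuous envelope of $\cF$ on the completion.

Let $q$ be absolutely continuous and $c=c(q)$. Suppose that
\begin{equation}\label{eq:domain}
\begin{gathered}
\sqrt{c_i}\in H^1(\T)\text{ for all }i,\\
\{c_i=0\}=\{c_j=0\}\text{ up to a null set whenever some $r\in\cL$ links $i$ and }j.
\end{gathered}
\end{equation}
Set $\nabla\varphi_i=\nabla c_i/c_i$ on $\{c_i>0\}$. Set $g_r=\gamma^r\cdot\varphi$ where both species of $r\in\cL$ are present. Elsewhere let these quantities be zero. We define
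\begin{equation}\label{eq:G}
G(u)=\sum_i\delta_iu_i|\nabla\varphi_i|^2+\sum_{r\in\cL}\kappa_r(u)g_r^2,\qquad
G^*=\max_{\Sigma(q)}G,\qquad\cG(q)=\int_{\T}G^*\dd x,
\end{equation}
where $G$ and $G^*$ depend on $x$. For all other $q\in\cQ$ we put $\cG(q)=\infty$.

\begin{lemma}\label{le:lsc}
The functional $\cG$ is lower semicontinuous on $\cQ$.
\end{lemma}

\begin{proof}
For $q\in\sfC$ and $z\in(\R^d)^I$, let $\Psi(q,z)=\infty$ if some $r\in\cL$ links $S(q)$ to its complement. Otherwise let
\[
\Psi(q,z)=\max_{u\in\Sigma(q)}\Big(\sum_{i\in S(q)}4\delta_i\frac{u_i}{c_i(q)}|z_i|^2+\sum_{r\in\cL}\kappa_r(u)g_r^2\Big).
\]
Then $\cG(q)=\int\Psi(q,\nabla\sqrt c)\dd x$ whenever $\sqrt c\in H^1$, and $\Psi$ is convex in $z$.

We claim that $\Psi$ is lower semicontinuous. At a point where it is finite, this follows from the continuity of $\Sigma$ and $c$: nearby points have a larger index set, which only adds nonnegative terms. At a point where it is infinite, some $r\in\cL$ links $i,j$ with $c_i>0=c_j$. At nearby points of finite value, the choice $u=c$ gives the term $k_r(c_i/w_i-c_j/w_j)(\varphi_i-\varphi_j)$, which tends to infinity. This proves the claim.

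Now let $q_n\to q$ with $\cG(q_n)$ bounded. Taking $u=c$ in \eqref{eq:G} shows that $\sqrt{c(q_n)}$ is bounded in $H^1$. By compactness, $q_n\to q$ in $L^1$, and $\sqrt{c(q_n)}\to\sqrt{c(q)}$ weakly in $H^1$. We conclude by Ioffe's theorem \cite[Thm.~5.8]{AFP}: the integral of a nonnegative lower semicontinuous function that is convex in its second variable is lower semicontinuous under strong $L^1$ convergence of the first variable and weak $L^1$ convergence of the second.
\end{proof}

\subsection{A lower bound for the slope}

\begin{proposition}\label{prop:slope}
If $\cE(q)<\infty$, then $\cG(q)\le|\partial\cE|^2(q)$. Consequently $\sqrt\cG\le|\partial^-\cE|$.
\end{proposition}

\begin{proof}
The second claim follows from the first and Lemma \ref{le:lsc}. Assume that $\sigma=|\partial\cE|(q)$ is finite, and write $c=c(q)$.

\textbf{Step 1:} \emph{Condition \eqref{eq:domain} holds.} Push $c_i$ forward by $\mathrm{id}+\eps b$, where $b$ is a smooth vector field. This changes $\cF$ by $-\eps\int c_i\dv b\dd x+O(\eps^2)$. By \eqref{eq:W} and the definition of $\cE$,
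\[
\Big|\int c_i\dv b\dd x\Big|\le\sigma\Big(\delta_i^{-1}\int c_i|b|^2\dd x\Big)^{1/2}.
\]
Thus $c_i$ has finite Fisher information, that is, $\sqrt{c_i}\in H^1$.

Suppose that $r\in\cL$ links $i,j$, and that $c_j=0$ and $\eta\le c_i\le1/\eta$ on a set of positive measure. On this set convert an amount $\eps$ of species $i$ into species $j$. The entropy decreases by at least $C^{-1}\eps|\log\eps|$. Since $\Lambda(1,s)\ge C^{-1}/|\log s|$ for small $s$, the length of this path is at most $C\eps|\log\eps|^{1/2}$. This contradicts $\sigma<\infty$.

\textbf{Step 2:} \emph{Perturbations of an arbitrary lift.} Fix $v\in C(\T;\R^I)$ and $\eta\in(0,1)$. For $y\in\R_+^I$ put
\[
U(x,y)=(1-\eta)\operatorname{proj}_{\Sigma(\pi y)}v(x)+\eta y,\qquad u(x)=U(x,c(x)).
\]
Then $U$ is continuous, $u\in\Sigma(q)$ and $u\ge\eta c$. Choose the following objects:
\begin{itemize}
\item smooth functions $\Theta_i(x,y)$, compactly supported in $\{y_i>0\}$, with $0\le\Theta_i\le(1-\eta)U_i$ for $y\in\R_+^I$;
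\item smooth vector fields $b_i$;
\item bounded functions $R_r$, $r\in\cL$, supported where $c$ is bounded and the two species of $r$ are bounded away from zero.
\end{itemize}
By Step 1, $\rho_i=\Theta_i(\cdot,c)$ belongs to $H^1\cap L^\infty$. Set
\[
\rho_i^\eps=(\mathrm{id}+\eps b_i)_\sharp\rho_i,\qquad u^\eps=u-\rho+\rho^\eps+\eps\sum_{r\in\cL}R_r\gamma^r,\qquad q^\eps=\pi u^\eps.
\]
For small $\eps$ we have $u^\eps\ge\rho^\eps+\eta u/2$. The curve $s\mapsto u^s$ is a path with fluxes $(\mathrm{id}+sb_i)_\sharp(\rho_ib_i)$ and reaction rates $R_r$. Hence
\begin{equation}\label{eq:cost}
\bD(q,q^\eps)\le\eps\sqrt a+o(\eps),\qquad a=\int\Big(\sum_i\frac{\rho_i|b_i|^2}{\delta_i}+\sum_{r\in\cL}\frac{R_r^2}{\kappa_r(u)}\Big)\dd x.
\end{equation}

\textbf{Step 3:} \emph{The change of entropy.} Since $\rho_i\in H^1$, the quotients $z^\eps=(u^\eps-u)/\eps$ converge in $L^2$ to $z$, where $z_i=-\dv(\rho_ib_i)+\sum_rR_r\gamma_i^r$. We take $\eps\downarrow0$ along a sequence for which they also converge almost everywhere.

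Both $u$ and $u^\eps$ are supported in $S(q^\eps)$. Convexity and \eqref{eq:De} therefore give
\[
\frac{e(q^\eps)-e(q)}\eps\le\sum_{i\in S(q^\eps)}\varphi_i(q^\eps)z_i^\eps.
\]
Each term on the right is at most $C\log(2+|q|)\,|z^\eps|$. This is clear where $z_i^\eps\ge0$. Where $z_i^\eps<0$, either $\rho_i>0$ or some $R_r$ involving $i$ is nonzero. There $c_i$, and hence $u_i^\eps$, is bounded away from zero, so \eqref{eq:Loj} applies.

This majorant converges in $L^1$. On $\{c_i>0\}$ the $i$-th term tends to $\varphi_iz_i$. On $\{c_i=0\}$ it is eventually nonpositive, because $z_i^\eps\ge0$ and $c_i(q^\eps)\to0$. By Fatou's lemma,
\[
\limsup\frac{\cE(q^\eps)-\cE(q)}\eps\le\sum_i\int_{\{c_i>0\}}\varphi_iz_i\dd x
=\int\Big(\sum_i\rho_ib_i\cdot\nabla\varphi_i+\sum_{r\in\cL}R_rg_r\Big)\dd x.
\]
The integration by parts is justified because $\varphi_i$ agrees on $\{\rho_i>0\}$ with a truncation that belongs to $H^1$.

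\textbf{Step 4:} \emph{Optimization.} By \eqref{eq:cost}, the last integral is at least $-\sigma\sqrt a$. Optimizing over $b_i$ and $R_r$ gives
\[
\int\Big(\sum_i\delta_i\rho_i|\nabla\varphi_i|^2+\sum_{r\in\cL}\kappa_r(u)g_r^2\Big)\dd x\le\sigma^2.
\]
Let $\Theta_i\to(1-\eta)U_i$ pointwise on $\{y_i>0\}$. Then $(1-\eta)\int G(u)\dd x\le\sigma^2$. Finally let $\eta\downarrow0$, and let $v$ converge almost everywhere to a measurable selection of maximizers of $G$ on $\Sigma(q)$. Fatou's lemma gives $\cG(q)\le\sigma^2$.
\end{proof}

\section{The gradient flow}\label{sec:flow}

\subsection{The chain rule}

\begin{theorem}[Chain rule]\label{thm:chain}
Let $(u,J,R)$ be a path on $[0,T]$ with $\int_0^T\cG(q_t)\dd t<\infty$. Then $t\mapsto\cE(q_t)$ is finite and absolutely continuous on $[0,T]$, and
\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm dt}\cE(q_t)=\int_{\T}W\dd x\quad\text{a.e.},\qquad W=\sum_iJ_i\cdot\nabla\varphi_i+\sum_{r\in\cL}R_rg_r.
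\end{equation}
\end{theorem}

\begin{proof}
For almost every $t$ the measure $q_t$ is absolutely continuous, so $u$, $J$ and $R$ have densities in space-time. Put $Z=A(u,J,R)+G^*+|q|$, which belongs to $L^1((0,T)\times\T)$. Then
\begin{equation}\label{eq:basic}
|J_i|\le C\sqrt{u_iZ},\qquad|\nabla c_i|\le C\sqrt{c_iZ},\qquad|R_r|\le CZ,\qquad|W|\le\sqrt{A\,G(u)}\le Z.
\end{equation}
Let $j_k=\pi(J_{1k},\dots,J_{Ik})$ for $k=1,\dots,d$, and let $\omega=\sum_{r\in\cL}R_r\pi\gamma^r$. Thus $\partial_tq+\sum_k\partial_kj_k=\omega$.

At almost every point where $q\in\ri F$, the vectors $j_k$, $\partial_kq$ and $\omega$ lie in the span of $F$. Indeed, $J_i=\nabla c_i=0$ for $i\notin S_F$, and $R_r=0$ unless both species of $r$ belong to $S_F$. So if $\beta:\sfC\to\R$ is continuous, and smooth on the relative interior of each face, we may define
\[
W[\beta]=\sum_k\rmD^2\beta(q)[j_k,\partial_kq]+\rmD\beta(q)[\omega].
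\]
By the locality of approximate derivatives, $\partial_kc=\rmD c(q)[\partial_kq]$ almost everywhere on each set $\{q\in\ri F\}$. Hence \eqref{eq:De} gives $W[e]=W$. We also have the product rule
\begin{equation}\label{eq:Leibniz}
W[\theta\beta]=\theta W[\beta]+\beta W[\theta]+\sum_k\big(\rmD\theta[j_k]\,\rmD\beta[\partial_kq]+\rmD\beta[j_k]\,\rmD\theta[\partial_kq]\big).
\end{equation}

Let $q_t^a$ be the density of the absolutely continuous part of $q_t$. We call $\beta$ \emph{regular} if $W[\beta]\in L^1$ and
\[
\int\beta(q_t^a)\dd x=\int\beta(q_s^a)\dd x+\int_s^t\!\!\int W[\beta]\dd x\dd\tau\qquad\text{for all }s\le t.
\]
We will show that $e$ is regular.

\textbf{Step 1:} \emph{Every $\beta\in C_c^\infty(N^\perp)$ is regular.} The identity holds for the spatial mollifications $q^\eps,j_k^\eps,\omega^\eps$. By \eqref{eq:basic} and the Cauchy-Schwarz inequality,
\[
|j_k^\eps|^2+|\partial_kq^\eps|^2\le C(m\cdot q^\eps)Z^\eps,\qquad|\omega^\eps|\le CZ^\eps.
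\]
As $\beta$ has compact support, the space-time integrand is bounded by $CZ^\eps$, which converges in $L^1$. Also $q_t^\eps\to q_t^a$ almost everywhere, for every $t$. Dominated convergence applies.

\textbf{Step 2:} \emph{A cut-off estimate.} Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_n(s)=\chi(n^{-1}\log|\log s|)$ for $s>0$, with $\chi_n(1)=1$, and $\chi_n(s)=0$ for $s\le0$. Then $\chi_n\in C_c^\infty(0,\infty)$, $\chi_n\uparrow1$ on $(0,\infty)$, and
\[
\big(s|\chi_n'(s)|+s^2|\chi_n''(s)|\big)\big(1+|\log s|\big)\le C/n.
\]
Let $\ell$ be an affine function and $L=1+|\log\ell|$. Consider a point where $\ell(q)>0$ and
\begin{equation}\label{eq:hyp}
|\beta|\le C\ell L,\qquad|\rmD\ell[y]|\le C\sqrt{\ell Z},\qquad|\rmD\beta[y]|\le CL\sqrt{\ell Z}\qquad\text{for all }y\in\{j_k,\partial_kq\}.
\end{equation}
At such a point \eqref{eq:Leibniz} gives
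\begin{equation}\label{eq:cutoff}
\big|W[\chi_n(\ell)\beta]-\chi_n(\ell)W[\beta]\big|\le C\big(\ell|\chi_n'(\ell)|+\ell^2|\chi_n''(\ell)|\big)LZ\le CZ/n.
\end{equation}

\textbf{Step 3:} \emph{$\theta e$ is regular for every $\theta\in C_c^\infty(N^\perp)$.} We show by descending induction on $h$ that this holds when the support of $\theta$ meets no face of dimension less than $h$. For $h=\dim\sfC$ it follows from Step 1, and $h=0$ is the claim.

Assume the statement for $h+1$. By a partition of unity we may suppose that $\theta$ is supported in a small ball centered in $\ri F$, where $\dim F=h$. We take the ball so small that it meets no other face of dimension at most $h$, that $e\circ\Pi$ is smooth on it, and that Lemma \ref{le:geom}(ii) applies. By Step 1 it suffices to treat
\[
\beta=\theta\,(e-e\circ\Pi).
\]

We check \eqref{eq:hyp} for the form $\ell$ of Lemma \ref{le:geom}(ii). The bound on $\beta$ is stated in that lemma. By \eqref{eq:basic}, each $y\in\{j_k,\partial_kq\}$ has the form
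\begin{equation}\label{eq:y}
y=\pi z,\qquad|z_i|\le C\sqrt{v_iZ},\qquad v\in\{u,c\}\subset\Sigma(q).
\end{equation}
Since $v_i\le C\ell$ for $i\notin S_F$, the bound on $\rmD\ell[y]$ follows. Next,
\[
\rmD(e-e\circ\Pi)(q)[y]=\sum_{i\in S(q)}\big(\varphi_i(q)-\psi_i\big)z_i,\qquad\psi_i=\rmD(e\circ\Pi)(q)[\pi\mathbf e_i].
\]
For $i\in S_F$ we have $\psi_i=\varphi_i(\Pi q)$, so the $i$-th term is $O(\ell\sqrt Z)$. For $i\notin S_F$ the number $\psi_i$ is bounded, and \eqref{eq:Loj} bounds the $i$-th term by
\[
C\big(1+\log_+(1/v_i)\big)\sqrt{v_iZ}\le CL\sqrt{\ell Z}.
\]
Since also $|\rmD\theta[y]|\le C\sqrt Z$, this proves \eqref{eq:hyp}. The same bounds, with \eqref{eq:Leibniz} and $|W[e]|\le Z$, give $|W[\beta]|\le CZ$.

The function $\chi_n(\ell)\beta$ is regular by the inductive hypothesis and Step 1. On $F$ we have $\beta=0$, and therefore $W[\beta]=0$ on $\{q\in F\}$. Hence $\chi_n(\ell)\beta\to\beta$ boundedly on $\sfC$, and \eqref{eq:cutoff} gives $W[\chi_n(\ell)\beta]\to W[\beta]$ in $L^1$. So $\beta$ is regular.

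\textbf{Step 4:} \emph{Large values of $q$.} Take $\ell=1+m\cdot q$ and $\beta=e$. Then \eqref{eq:hyp} follows from \eqref{eq:y}, \eqref{eq:De} and \eqref{eq:Loj}. The function $\chi_n(\ell)$ has compact support in $\sfC$, so $\chi_n(\ell)e$ is regular by Step 3. By \eqref{eq:cutoff} and monotone convergence, $e$ is regular.

For almost every $t$ we have $\int e(q_t^a)\dd x=\cE(q_t)$, and this value is finite because $\sqrt c\in H^1$. Thus $t\mapsto\int e(q_t^a)\dd x$ is finite and absolutely continuous on $[0,T]$. By lower semicontinuity, $\cE(q_t)<\infty$ for every $t$. So every $q_t$ is absolutely continuous, and \eqref{eq:chain} follows.
\end{proof}

\subsection{Curves of maximal slope and minimizing movements}

\begin{definition}
A continuous curve $q:[0,T]\to\cQ$ is a \emph{weak solution} of \eqref{eq:flow} if $\int_0^T\cG(q_t)\dd t<\infty$ and there is a measurable $u(t,x)\in\Sigma(q(t,x))$ such that
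\begin{equation}\label{eq:fluxes}
G(u)=G^*,\qquad J_i=-\delta_iu_i\nabla\varphi_i,\qquad R_r=-\kappa_r(u)g_r\qquad\text{a.e.},
\end{equation}
and $(u,J,R)$ satisfies \eqref{eq:CE} on $[0,T]$.
\end{definition}

\begin{theorem}[The gradient flow of the dissipation distance]\label{thm:flow}
Consider any system \eqref{eq:RD} satisfying \eqref{eq:mass}.
\begin{enumerate}[(i)]
\item The functions $\sqrt\cG\le|\partial^-\cE|$ are strong upper gradients of $\cE$ in $(\cQ,\bD)$.
\item The curves of maximal slope of $\cE$ with respect to $\sqrt\cG$ are exactly the weak solutions of \eqref{eq:flow}.
\item If $\cE(q_0)<\infty$, De Giorgi's scheme starting at $q_0$ converges along a subsequence of any sequence $\tau\downarrow0$. Every limit is a weak solution of \eqref{eq:flow} on each interval $[0,T]$.
\item If $p=1$, the whole scheme converges to the solution of \eqref{eq:RD}. If $p\ge2$, then $\sfD$ does not separate the points of $\cS_0$, and neither the scheme nor the flow depends on the rates $k_r$, $r\notin\cL$.
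\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $q$ be a nonconstant absolutely continuous curve with $\int\sqrt{\cG(q)}\,|q'|<\infty$. Parametrize it by arc length $s$, and then by the time $t$ defined by $\mathrm dt=\mathrm ds/(1+\sqrt\cG)$. In this parametrization both $|q'|^2$ and $\cG(q)$ are integrable. Apply Theorem \ref{thm:chain} to the path given by Proposition \ref{prop:space}. Since $|W|\le\sqrt{AG^*}$, we obtain $|\frac{\mathrm d}{\mathrm dt}\cE|\le\sqrt\cG\,|q'|$. So $\sqrt\cG$ is a strong upper gradient. By Proposition \ref{prop:slope}, so is $|\partial^-\cE|$.

(ii) Let $q$ be a curve of maximal slope, and take a path over it with $\cA(\nu_t)=|q'|^2(t)$. We have the pointwise identity
\[
2W+A+G^*=\sum_i\frac{|J_i+\delta_iu_i\nabla\varphi_i|^2}{\delta_iu_i}+\sum_{r\in\cL}\frac{(R_r+\kappa_r(u)g_r)^2}{\kappa_r(u)}+\big(G^*-G(u)\big).
\]
By \eqref{eq:EDI} and \eqref{eq:chain}, the left-hand side has nonpositive integral. All terms on the right are nonnegative, so they vanish almost everywhere. This is \eqref{eq:fluxes}.

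Conversely, \eqref{eq:fluxes} gives $A=G^*=-W$. Thus a weak solution defines a path with $|q'|^2\le\cG(q)$. Theorem \ref{thm:chain} gives $\frac{\mathrm d}{\mathrm dt}\cE=-\cG$, and \eqref{eq:EDI} follows.

(iii) Combine Theorem \ref{thm:AGS} with (i) and (ii), using $\sqrt\cG\le|\partial^-\cE|$.

(iv) If $p=1$, then $N=\{0\}$ and $u=c=q$. By \eqref{eq:domain} and \eqref{eq:fluxes}, we have $J_i=-\delta_i\nabla u_i$ and $\sum_rR_r\gamma^r=f(u)$ almost everywhere. A weak solution is then a weakly continuous distributional solution of a linear system with constant coefficients. Its Fourier coefficients solve linear ordinary differential equations, so it is unique. The statement for $p\ge2$ follows from Theorem \ref{thm:relax}, since $N\ne\{0\}$ and the definitions of $\bD$, $\cE$ and $\cG$ do not involve those rates.
\end{proof}

\subsection{Examples}

\begin{enumerate}[\rm E.1]
\item \textbf{A single conserved density.} Suppose that $N=m^\perp$, as for the dimerization $2X_1\rightleftharpoons X_2$. The state is the density $\vartheta=m\cdot u$, and $\varphi=\psi(\vartheta)m$ for a scalar function $\psi$. Put $\delta_*=\max_i\delta_im_i$. Then $G^*=\delta_*\vartheta|\nabla\psi|^2$, and \eqref{eq:flow} becomes
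\[
\partial_t\vartheta=\delta_*\,\Delta\sum_ic_i(\vartheta).
\]
The formal fast-reaction limit of \eqref{eq:RD} is $\partial_t\vartheta=\Delta\sum_i\delta_im_ic_i(\vartheta)$. The two equations agree only if $\delta_im_i$ does not depend on $i$.

\item \textbf{The reaction $X_1+X_2\rightleftharpoons X_3$.} Take $\delta_i=w_i=1$. The state is $(\vartheta_1,\vartheta_2)=(u_1+u_3,u_2+u_3)$, and $\varphi_3=\varphi_1+\varphi_2$. The flow is
\[
\partial_t\vartheta_1=\dv(\vartheta_1\nabla\varphi_1+u_3\nabla\varphi_2),\qquad
\partial_t\vartheta_2=\dv(\vartheta_2\nabla\varphi_2+u_3\nabla\varphi_1).
\]
Here $u_3=\min\{\vartheta_1,\vartheta_2\}$ where $\nabla\varphi_1\cdot\nabla\varphi_2>0$, and $u_3=0$ where this product is negative. So the two constituents travel together when their driving forces form an acute angle, and separately when the angle is obtuse. Under \eqref{eq:RD} both $\vartheta_i$ solve the heat equation, which corresponds to the intermediate value $u_3=c_3$.
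\end{enumerate}

\subsection{Contraction for first-order networks}

Let $p=1$. Write $f(u)=Qu$, and let $P_t$ be the semigroup of \eqref{eq:RD}, with adjoint $P_t^*$.

We use Mielke's theorem \cite{Mie13} that the relative entropy of every finite reversible Markov chain is geodesically $\lambda$-convex for some $\lambda\in\R$. In its equivalent form as a gradient estimate, it provides $\lambda\le0$ such that
\begin{equation}\label{eq:Mielke}
\sum_r\kappa_r(u)\big(\gamma^r\!\cdot e^{tQ^\top}\xi\big)^2\le e^{-2\lambda t}\sum_r\kappa_r(e^{tQ}u)(\gamma^r\!\cdot\xi)^2
\end{equation}
for all $u\in(0,\infty)^I$, $\xi\in\R^I$ and $t\ge0$.

\begin{theorem}\label{thm:contraction}
There is $\lambda\in\R$ with $\bD(P_t\mu,P_t\mu')\le e^{-\lambda t}\bD(\mu,\mu')$ for all $\mu,\mu'\in\cQ$ and $t\ge0$ if and only if $\delta_i=\delta_j$ whenever a reaction links $i$ and $j$.
\end{theorem}

\begin{proof}
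\textbf{Step 1:} \emph{Reduction to a gradient estimate.} For $u\in\cS_0$ and smooth $\sigma$ with mean in $\Gamma$, put
\[
K_u(\xi)=\int\Big(\sum_i\delta_iu_i|\nabla\xi_i|^2+\sum_r\kappa_r(u)(\gamma^r\!\cdot\xi)^2\Big)\dd x,\qquad\|\sigma\|_u=\sup_{K_u(\xi)\le1}\la\xi,\sigma\ra.
\]
By Hilbert space duality, $\|\sigma\|_u^2$ is the least action of fluxes with $\sigma+\dv J=\sum_rR_r\gamma^r$. So $\sfD$ is the infimum of $\int\|\dot u\|_u$ over smooth curves, and $\bD(u,u+\eps\sigma)\le\eps\|\sigma\|_u+o(\eps)$.

The opposite inequality also holds. Test \eqref{eq:CE} for a geodesic from $u$ to $u+\eps\sigma$ with a time-independent $\xi$, and use the Cauchy-Schwarz inequality. By concavity and homogeneity, $\kappa_r(v)\le\rmD\kappa_r(u(x))\cdot v$. This bounds $K_v(\xi)$ by a weakly continuous linear functional of $v$ that equals $K_u(\xi)$ at $v=u$. The geodesics converge uniformly to $u$ in $\cQ$, so
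\[
\eps\la\xi,\sigma\ra\le\big(K_u(\xi)+o(1)\big)^{1/2}\,\bD(u,u+\eps\sigma).
\]

Since $\cS_0$ is dense, $\lambda$-contractivity is therefore equivalent to $\|P_t\sigma\|_{P_tu}\le e^{-\lambda t}\|\sigma\|_u$ for all $u$ and $\sigma$. By duality this is equivalent to
\begin{equation}\label{eq:GE}
K_u(P_t^*\xi)\le e^{-2\lambda t}K_{P_tu}(\xi)\qquad\text{for all $u\in\cS_0$ and smooth }\xi.
\end{equation}

\textbf{Step 2:} \emph{Equal coefficients.} In this case $P_t$ is the product of $e^{tQ}$ and the componentwise heat semigroup. The heat semigroup satisfies \eqref{eq:GE} with $\lambda=0$, by Jensen's inequality and the concavity of $\kappa_r$. For $e^{tQ}$, Jensen's inequality handles the gradient terms and \eqref{eq:Mielke} the reaction terms.

\textbf{Step 3:} \emph{Unequal coefficients.} Multiplying $w$ by a constant on each connected component of the network, we obtain an equilibrium $\bar w\in\bar u+\Gamma$. Let $\rho$ be a smooth, positive and nonconstant probability density. Let $\xi$ be a constant vector with $\gamma^r\cdot\xi\ne0$ for all $r$.

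Apply \eqref{eq:GE} with $u(x)=\rho(nx)\bar w$ and $t=n^{-2}$. Then $P_t^*\xi\to\xi$, and $(P_tu)_i(x)=\bar w_i(e^{\delta_i\Delta}\rho)(nx)+O(n^{-2})$. Letting $n\to\infty$ gives
\[
\sum_r\kappa_r(\bar w)(\gamma^r\!\cdot\xi)^2\le\sum_r\kappa_r(\bar w)(\gamma^r\!\cdot\xi)^2\int_{\T}\Lambda\big(e^{\delta_{i(r)}\Delta}\rho,\,e^{\delta_{j(r)}\Delta}\rho\big)\dd x,
\]
where $r$ links $i(r)$ and $j(r)$. Now $\Lambda(a,b)\le(a+b)/2$, with equality only for $a=b$. So each integral is at most $1$, and it is strictly smaller when $\delta_{i(r)}\ne\delta_{j(r)}$. Hence \eqref{eq:GE} fails for every $\lambda$ if such a reaction is present.
\end{proof}

\end{document}
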